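# PIECEWISE RATIONAL BREGMAN RETRACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projections onto convex sets are seldom given by a formula. We ask when a convex set nevertheless has a Bregman retraction that can be evaluated exactly with a bounded number of arithmetic operations and comparisons. For a Legendre function with open conjugate domain and a rational, positive definite Hessian, we characterize the compact convex subsets of the interior of its domain that have such a retraction. They are the semialgebraic sets with piecewise rational separating hyperplanes and integer orders of contact with polynomial curves. In the plane, the separation condition is redundant. We also construct such retractions for the semidefinite cone under the energy and, under the negative entropy, for every polyhedron meeting the open orthant. For the cone of $n\times n$ semidefinite matrices and for $n\times n$ transportation polytopes with positive marginals, $O(n^3)$ operations suffice.

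**Key words.** Bregman distance, Bregman retraction, convex feasibility problem, matrix scaling, semialgebraic set, semidefinite cone

**AMS subject classifications.** 90C25, 14P10, 65K05

## 1. Standing assumptions, problem statement, and motivation.

Throughout, $X=\mathbb R^J$ and

$$f\colon X\to\left]-\infty,+\infty\right]\text{ is a closed convex Legendre function with }\operatorname{dom}f^*\text{ open.}\tag{1.1}$$

We write $U=\operatorname{int}\operatorname{dom}f$ and require that

$$U\text{ is semialgebraic, and }H=\nabla^2f\text{ is rational and positive definite on }U.\tag{1.2}$$

The energy $\frac12\|\cdot\|^2$, the negative entropy, and the Fermi–Dirac and Burg entropies all qualify. The associated Bregman distance is
$$D(x,y)=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle .$$

Let $C$ be a closed convex set meeting $U$. Following Bauschke and Combettes [3], an operator $R\colon U\to C\cap U$ is a *Bregman retraction* of $C$ with *modulus* $\mu\ge0$ if, for all $c\in C\cap U$ and $x\in U$,

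$$D(c,Rx)+\mu(c,x)\le D(c,x),\tag{1.3}$$

and if $x_n\to x$, $Rx_n\to y\in U$, and $\mu(c,x_n)\to0$ together imply $x=y$. Continuity is not required. By [3, Theorem 4.1], these operators can replace projections in the method of successive projections.

Call a map *piecewise rational* if its domain splits into finitely many semialgebraic sets, on each of which its coordinates are quotients of real polynomials with nonvanishing denominators. These are the maps that can be evaluated by a bounded number of arithmetic operations and comparisons, with real constants allowed. Our problem is to

$$\text{decide whether }C\text{ has a piecewise rational Bregman retraction.}\tag{1.4}$$

Two examples in [3] suggest this question. The normalization that Polyak [17] proposed as a cheap substitute for projection onto the simplex is an entropic Bregman retraction [3, Example 3.8]. Moreover, a Bregman retraction may send outside points into the interior of $C$ [3, Example 3.4], so the definition leaves room for error.

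Projections rarely solve (1.4). The orthogonal projection of $\left(\begin{smallmatrix}1&t\\t&-1\end{smallmatrix}\right)$ onto the semidefinite cone has trace $\sqrt{1+t^2}$. The backward entropic projection of $\left(\begin{smallmatrix}t&1\\1&1\end{smallmatrix}\right)$ onto the doubly stochastic matrices has the entry $\sqrt t/(1+\sqrt t)$.

Problem (1.4) asks for three things at once: exact membership in $C$, inequality (1.3) for every $c$, and a cost that is bounded independently of $x$. The closest work known to us secures only some of them.

- The reflection method of Motzkin and Schoenberg [15] reaches a convex body in finitely many steps, but each step uses the projection.
- Kalantari's triangle algorithm [12] finds a point of a polytope that is closer than $x$ to every vertex. Its iteration bound blows up as $x$ approaches the polytope.
- The procedures of Garber and Kretzu [8] either stop near $C$ or decrease the distances to a shrunken copy of $C$.
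- For the semidefinite cone, polynomial filters [13] approximate the projection, and modified Cholesky factorizations [6] give membership without guaranteeing (1.3).
- For transportation polytopes, scaling algorithms [7], [14] stop at a prescribed tolerance, and the rounding of [2] restores the marginals with an $\ell_1$ error bound.

Section 2 collects tools, and Section 3 studies two conditions on $C$. In Section 4 we show that they settle (1.4) for compact subsets of $U$. Section 5 treats the semidefinite cone and polyhedra by separate, explicit constructions. All operation counts refer to exact real arithmetic.

## 2. Preliminary results.

We denote the Euclidean distance to $C$ by $d$ and the orthogonal projection by $P_C$, and we set $B_\rho=\{d\le\rho\}$. The notation $\alpha\lesssim\beta$ means that $\alpha\le K\beta$ with $K$ independent of the variable points, and $\alpha\asymp\beta$ means $\alpha\lesssim\beta\lesssim\alpha$.

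**FACT 2.1** ([3, Proposition 2.2 and Fact 2.3]).

(i) *$D$ is continuous on $U^2$ and vanishes there only on the diagonal.*

(ii) *For $c\in U$, the sublevel sets of $D(c,\cdot)$ in $U$ are compact.*

(iii) *The backward Bregman projection $z$ of $x\in U$ onto $C$ lies in $C\cap U$ and satisfies $D(c,z)+D(z,x)\le D(c,x)$ for all $c\in C\cap U$.*

**PROPOSITION 2.2.** *Let $\mu\colon U\to[0,+\infty[$ be continuous and positive on $U\smallsetminus C$. If $R\colon U\to C\cap U$ satisfies $D(c,Rx)+\mu(x)\le D(c,x)$ for all $c\in C\cap U$ and $x\in U$, then $R$ is a Bregman retraction of $C$.*

*Proof.* Suppose $x_n\to x\in U$, $Rx_n\to y\in U$, and $\mu(x_n)\to0$. Then $x\in C$. Hence $D(x,Rx_n)\le D(x,x_n)\to0$, and $y=x$. ∎

**REMARK 2.3** (finite choice). We use standard facts on semialgebraic sets from [4]. Compositions of piecewise rational maps are piecewise rational. Moreover, suppose finitely many piecewise rational maps are given and that, at each $x$, at least one of them is defined and meets a prescribed semialgebraic requirement. Selecting the first such map yields a piecewise rational map. By the Tarski–Seidenberg theorem, the requirement may contain quantifiers. We refer to this device as *finite choice*.

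**FACT 2.4** (Hironaka [11]). *Let $Z$ be an irreducible real algebraic set, and let $\mathcal F$ be a finite set of polynomials, none vanishing identically on $Z$. There is a proper birational morphism $\pi\colon\widetilde Z\to Z$ of varieties over $\mathbb R$, with $\widetilde Z$ nonsingular, such that at each real point of $\widetilde Z$ all the functions $q\circ\pi$, $q\in\mathcal F$, are units times monomials in one regular system of parameters.*

A polynomial $p$ with $p(0)>0$ is a *real zero polynomial* if its restriction to each line through $0$ has only real zeros. The closure of the component of $\{p>0\}$ containing $0$, or a translate of it, is called *rigidly convex*. Spectrahedra $\{x: I+\sum_j x_jA_j\succeq0\}$ are examples.

**FACT 2.5.**

(i) ([9], [10]) *The component just described is convex, and $p$ has only real zeros on every line meeting it.*

(ii) (Rellich; see [1]) *If a monic polynomial has coefficients analytic in a real parameter and has only real roots for all parameter values, then its roots can be chosen analytic.*

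## 3. Rational separation and integer contact.

In this section, $C$ is nonempty, compact, convex, and semialgebraic.

### 3.1. Properties and examples.

**DEFINITION 3.1.**

(i) *$C$ has* rational separation *if, for some $\rho>0$, there is a piecewise rational map $a\colon B_\rho\smallsetminus C\to X$ such that $\langle a(x),x-c\rangle>0$ for all $c\in C$.*

(ii) *$C$ has* integer contact *if, for every polynomial curve $w\colon\mathbb R\to X$ with $w(0)\in C$, either $w(t)\in C$ for all small $t>0$, or $d(w(t))\asymp t^k$ as $t\downarrow0$ for some integer $k$.*

Both properties are invariant under affine changes of coordinates.

**PROPOSITION 3.2.** *If $C$ has integer contact, then on every $B_\rho$ there is a piecewise rational function $\delta\asymp d$. Conversely, if such a function exists for some $\rho>0$, then $C$ has integer contact.*

*Proof.* For the converse, note that $w(t)$ stays in one piece for small $t>0$, so that $\delta(w(t))$ is rational in $t$.

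Now assume integer contact. We show, by induction on the dimension of an algebraic set $Z\subset X$, that a suitable $\delta$ exists on $S=(Z\cap B_\rho)\smallsetminus C$. Dimension zero is trivial. We may assume $Z$ irreducible and, by the induction hypothesis, discard proper algebraic subsets of $Z$ at will.

Since $d$ is semialgebraic, it satisfies a nontrivial relation $\sum_i p_id^{\,i}=0$ on $Z$, in which we list only polynomial coefficients that do not vanish identically on $Z$. Discard their zeros. At each remaining point of $S$, the two terms of largest modulus are comparable. Thus $S$ is covered by semialgebraic subsets $S_{ij}$, $i<j$, on which
$$d^{\,j-i}\asymp|p_i/p_j|.\tag{3.1}$$

Apply Fact 2.4 to the $p_i$ together with polynomials whose signs determine the sets $S_{ij}$ within $Z$. The real points of $\pi^{-1}(Z\cap B_\rho)$ form a compact set. Cover it by finitely many cubes in the local coordinates $z_1,\dots,z_m$ supplied by Fact 2.4, so small that the units are bounded away from $0$ and $\infty$.

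Outside a proper algebraic subset, each point of $S$ is the image of a point in an open orthant of one of these cubes. All our polynomials have constant sign on that orthant. Its image therefore lies in a single $S_{ij}$, and (3.1) gives
$$d\circ\pi\asymp|z_1|^{e_1}\cdots|z_m|^{e_m},\qquad e_k\in\mathbb Q,$$
on the orthant.

Letting $z_k$ tend to $0$ with the other coordinates frozen produces an analytic curve $w$ with $d(w(t))\asymp t^{e_k}$. Thus $e_k\ge0$. If $e_k>0$, then $w(0)\in C$. Because $d$ is Lipschitz, a Taylor polynomial of $w$ of degree greater than $e_k$ has the same order of contact. Hence $e_k$ is an integer.

The $z_k$ are rational functions on $Z$, and we discard the zeros of their denominators. We now have finitely many rational functions such that, at each remaining point of $S$, the modulus of one of them is within a fixed factor of $d$. Finite choice completes the induction. ∎

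**EXAMPLE 3.3** (sublevel sets). Suppose $C=\{g\le0\}$, where $g\colon X\to\mathbb R$ is convex and $g(e)<0$ for some $e$. If $g$ and some selection of $\partial g$ are piecewise rational, then $C$ has rational separation and integer contact. This applies when $g$ is a maximum of finitely many convex polynomials.

*Proof.* A subgradient at $x\notin C$ separates $x$ from $C$. On $B_\rho$ we have $g^+\lesssim d$ by Lipschitz continuity. Also $d\lesssim g^+$, since $x-\frac{g(x)}{g(x)-g(e)}(x-e)\in C$ for $x\notin C$. Apply Proposition 3.2. ∎

**EXAMPLE 3.4** (rigidly convex sets). Every compact rigidly convex set has rational separation and integer contact.

*Proof.* Let $p$ be the defining polynomial and $m$ its degree. Write $p(tx)=p(0)\prod_{i=1}^m(1-t\lambda_i(x))$ with real $\lambda_i(x)$. The gauge of $C$ is $\gamma=\max_i\lambda_i$, and $d\asymp(\gamma-1)^+$. Integer contact therefore follows from Fact 2.5(ii).

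Take $\delta$ from Proposition 3.2, and let $x\in B_1\smallsetminus C$ and $\gamma=\gamma(x)$. Finite choice among the numbers $1+j\varepsilon\delta(x)$, with $\varepsilon$ small and $j$ a bounded integer, gives a piecewise rational $\tau$ such that
$$\gamma<\tau<\gamma+(\gamma-1)/m.$$
Put $y=x/\tau\in\operatorname{int}C$ and $a=-\nabla p(y)/p(y)$.

For $c\in C$, Fact 2.5(i) gives $p(y+t(c-y))=p(y)\prod_{i=1}^m(1-t\nu_i)$ with real $\nu_i\le1$. Differentiation yields the familiar barrier inequality $\langle a,c-y\rangle\le m$. Furthermore,
$$\langle a,y\rangle=\sum_i\frac1{1-\lambda_i(y)}-m\ge\frac{\tau}{\tau-\gamma}-m .$$
Consequently,
$$\langle a,x-c\rangle\ge(\tau-1)\langle a,y\rangle-m\ge\tau\Big(\frac{\tau-1}{\tau-\gamma}-m\Big)>0.\qquad∎$$

### 3.2. Comparison of the two conditions.

**EXAMPLE 3.5** (rational separation $\not\Rightarrow$ integer contact). Let $C=\{(\xi,\eta):|\xi|^{3/2}\le\eta\le1\}$. Since $d(t,0)\asymp t^{3/2}$, integer contact fails.

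On the other hand, $(\nu,-1)$ separates $(\xi,\eta)$ from $C$ whenever $\nu\xi-\eta>4|\nu|^3/27$. For an outside point near $C$, this holds with $\nu=3\eta/(2\xi)$ if $0<\eta\le1$, and with $\nu=\xi$ if $\eta=0$. The vectors $(0,\pm1)$ handle the remaining points.

**PROPOSITION 3.6.** *In $\mathbb R^2$, integer contact implies rational separation.*

*Proof.* If $C$ is a point or a segment, take $a=\operatorname{Id}-P_C$. Otherwise, by compactness and finite choice, it suffices to work near one boundary point. Choose affine coordinates in which this point is the origin and $C$ is locally the epigraph of a convex Lipschitz function $\varphi$. For a nearby point $x=(\xi,\eta)\notin C$, we have
$$\Delta:=\varphi(\xi)-\eta\asymp\delta,$$
where $\delta=\delta(x)$ comes from Proposition 3.2.

By symmetry we treat only $\xi\ge0$, and after a shear we assume $\varphi'(0+)=0$. If $\eta<0$, take $a=(0,-1)$. Hence we may assume that $\xi>0$ is small.

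*Step 1: One of finitely many piecewise rational functions $\sigma$ satisfies $|\sigma(x)-\xi\varphi'(\xi)|\lesssim\delta$.*

There is a polynomial $P(\xi,\eta)=\prod_{i=1}^k(\eta-\varphi_i(\xi))$ in $\eta$, with coefficients in $\mathbb R(\xi)$, such that $\varphi_1=\varphi$. The $\varphi_i$ are convergent complex Puiseux series, so
$$\xi|\varphi_i'-\varphi'|\lesssim|\varphi_i-\varphi|.\tag{3.2}$$

Put $\omega_i=(\varphi_i(\xi)-\eta)/\delta$ and note that $\omega_1$ is bounded. The function $z\mapsto\sum_i(z-\omega_i)^{-1}$ has at most $k$ poles and $k-1$ zeros, so some $j\in\{1,\dots,2k\}$ is neither. This remains true if some of $\omega_2,\dots,\omega_k$ equal $\infty$. By compactness of the Riemann sphere, $j$ can be chosen so that $\bar\eta=\eta+j\delta$ satisfies
$$\min_i|\bar\eta-\varphi_i|\gtrsim\delta\quad\text{and}\quad\Big|\sum_i(\bar\eta-\varphi_i)^{-1}\Big|\gtrsim\frac1\delta .$$
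In particular, $|\varphi_i-\varphi|\lesssim|\bar\eta-\varphi_i|$. For $\sigma=-\xi\,(\partial_\xi P/\partial_\eta P)(\xi,\bar\eta)$, we obtain
$$\sigma-\xi\varphi'=\frac{\sum_i\xi(\varphi_i'-\varphi')/(\bar\eta-\varphi_i)}{\sum_i1/(\bar\eta-\varphi_i)} .$$
The numerator is bounded by (3.2), which proves the claim.

*Step 2: Separation.*

Fix a small $\varepsilon>0$. By Step 1, one of the numbers $\nu=(\sigma+l\varepsilon\delta)^+/\xi$, with $l$ a bounded integer, satisfies
$$0\le\nu\le\varphi'(\xi)\quad\text{and}\quad\xi(\varphi'(\xi)-\nu)<\Delta.$$
Then $a=(\nu,-1)$ is an outer normal to $C$ at a point $(\zeta,\varphi(\zeta))$ with $\zeta\in[0,\xi]$. By convexity, for every $c\in C$,
$$\langle a,x-c\rangle\ge\nu(\xi-\zeta)-\eta+\varphi(\zeta)\ge\Delta-(\xi-\zeta)(\varphi'(\xi)-\nu)>0 .$$
Finite choice concludes the proof. ∎

**EXAMPLE 3.7** (integer contact $\not\Rightarrow$ rational separation in $\mathbb R^3$). For small $\varepsilon>0$, let
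$$g(x)=\|x\|^2-1+\varepsilon x_3\sqrt{3+x_1},\qquad C=\{x\in\mathbb R^3:\|x\|\le2,\ g(x)\le0\}.$$
Then $C$ is a convex body with analytic, positively curved boundary. It has integer contact but not rational separation.

*Proof.* On the ball of radius $2$, the function $g$ is analytic and strongly convex. It is negative at $0$ and positive on the bounding sphere. This gives the first assertion. It also gives $d\asymp g^+$ near $C$, and hence integer contact.

Suppose $a$ is as in Definition 3.1(i). Let $w(s)=(1-s^2,2s,0)/(1+s^2)$, a boundary point of $C$. For $s$ in some interval and all small $t>0$, the outside points $(1+t)w(s)$ lie in a single piece of $a$. Thus, except for finitely many $s$,
$$a\big((1+t)w(s)\big)=t^k\big(b(s)+O(t)\big),$$
with $k\in\mathbb Z$ and $b$ a nonzero rational map.

Letting $t\downarrow0$ shows that $b(s)$ is an outer normal at $w(s)$. It is therefore a multiple of $2w(s)+(0,0,\varepsilon\sqrt{3+w_1(s)})$. Hence $\sqrt{3+w_1}=2b_3/(\varepsilon\langle b,w\rangle)$ is rational. But $3+w_1=(4+2s^2)/(1+s^2)$ is not a square in $\mathbb R(s)$. ∎

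## 4. Main result.

**THEOREM 4.1.** *Under* (1.1) *and* (1.2)*, a nonempty compact convex set $C\subset U$ has a piecewise rational Bregman retraction if and only if it is semialgebraic and has rational separation and integer contact. In that case, the modulus can be taken to be $\kappa\min\{1,d(x)^2\}$ for some $\kappa>0$.*

*Proof.* Fix $\rho>0$ with $B=B_\rho\subset U$. On $B^2$ we have $D(y,z)\asymp\|y-z\|^2$. The gradient of $D(c,\cdot)$ at $y$ is $H(y)(y-c)$. Hence there is a constant $K$ such that
$$D(c,y+h)\le D(c,y)+\langle H(y)h,y-c\rangle+K\|h\|^2\tag{4.1}$$
whenever $c\in C$ and $y,y+h\in B$.

*Step 1: The conditions are necessary.*

Let $R$ be a piecewise rational Bregman retraction. By (1.3), its fixed point set is $C$, which is therefore semialgebraic. Take $x\in B\smallsetminus C$ and $z=Rx$. Inequality (1.3) with $c=P_Cx$ gives $\|x-z\|_\infty\asymp d(x)$. Integer contact follows from Proposition 3.2.

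For every $c\in C$, the inequality $D(c,z)\le D(c,x)$ can be rewritten as
$$\langle\nabla f(x)-\nabla f(z),x-c\rangle\ge D(x,z)\gtrsim d(x)^2 .$$
The piecewise rational map $a(x)=H\big(\frac{x+z}2\big)(x-z)$ differs from $\nabla f(x)-\nabla f(z)$ by $O(d(x)^3)$. Since $C$ is bounded, $a(x)$ separates $x$ from $C$ when $d(x)$ is small.

*Setup for sufficiency.* Shrink $\rho$ so that a separating map $a$ is defined on $B\smallsetminus C$, and normalize it by $\|a\|_\infty=1$. Take $\delta$ from Proposition 3.2, scaled so that $\delta\le d$. Steps 2–4 construct a piecewise rational map $R$ near $C$, with values in $C$, such that
$$(\forall c\in C)\quad D(c,x)-D(c,Rx)\gtrsim d(x)^2.\tag{4.2}$$
We set $R=\operatorname{Id}$ on $C$, consider $x$ with $d(x)>0$ sufficiently small, and abbreviate $\delta=\delta(x)$.

By (4.1), there is a constant $K_1>0$ such that
$$D\big(c,y-sH(y)^{-1}v\big)\le D(c,y)-s\langle v,y-c\rangle+K_1s^2\tag{4.3}$$
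for $c\in C$, $y\in B_{\rho/2}$, $\|v\|_\infty=1$, and $s\ge0$ below a fixed threshold that keeps the new point in $B$. In Steps 2 and 3 we assume that $C$ contains a ball with center $e$ and radius $r>0$.

*Step 2: One step gains a multiple of $\delta^2$.*

Fix $\eta>0$ with $\eta\operatorname{diam}B\le\frac12$. The point $x'=x+\eta\delta(e-x)$ lies in $B\smallsetminus C$. With $v=a(x')$ we have $\langle v,x'-e\rangle\ge r$. Therefore, for $c\in C$,
$$\langle v,x-c\rangle\ge\langle v,x-x'\rangle=\frac{\eta\delta}{1-\eta\delta}\langle v,x'-e\rangle\ge\eta r\delta .$$
Put $y_0=x-sH(x)^{-1}v$, where $s=\eta r\delta/(2K_1)$. By (4.3),
$$(\forall c\in C)\quad D(c,y_0)\le D(c,x)-\beta\delta^2,\qquad\beta=\frac{\eta^2r^2}{4K_1}.\tag{4.4}$$

*Step 3: Boundedly many short steps reach $C$ and lose at most half of this gain.*

The ball with center $\bar c=(1-\delta)P_Cx+\delta e$ and radius $r\delta$ lies in $C$. Moreover, $D(\bar c,y_0)\le D(\bar c,x)\le K_2\delta^2$ for a constant $K_2$. Fix
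$$0<\varepsilon\le\min\Big\{\frac r{2K_1},\frac{\beta r}{4K_1K_2}\Big\}.$$
As long as $y_k\notin C$, set
$$y_{k+1}=y_k-\varepsilon\delta H(y_k)^{-1}a(y_k).$$
Since $\langle a(y_k),y_k-\bar c\rangle\ge r\delta$, inequality (4.3) gives
$$D(\bar c,y_{k+1})\le D(\bar c,y_k)-\varepsilon r\delta^2/2.$$
By induction, $\|y_k-\bar c\|\lesssim\delta$, so the iterates stay in $B_{\rho/2}$ and are well defined. Since $D\ge0$, the process reaches a point $Rx\in C$ after at most $2K_2/(\varepsilon r)$ steps. This bound does not depend on $x$, so $R$ is piecewise rational.

For arbitrary $c\in C$, each step increases $D(c,\cdot)$ by at most $K_1\varepsilon^2\delta^2$. The total increase is at most $2K_1K_2\varepsilon\delta^2/r\le\beta\delta^2/2$. Together with (4.4), this proves (4.2).

*Step 4: Sets with empty interior.*

Write $A=\operatorname{aff}C=\{y:Ly=b\}$ with $L$ surjective. Put $v=Lx-b$ and $G(y)=(LH(y)^{-1}L^\top)^{-1}$. For a fixed integer $N$, let $x_0=x$ and
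$$x_{k+1}=x_k-\tfrac1NH(x_k)^{-1}L^\top G(x_k)v,\qquad0\le k<N .$$
Then $\|x_k-x\|\lesssim\|v\|\lesssim d(x)$, and $L(x_k-c)=(1-k/N)v$ for $c\in C$. In particular, $x_N\in A$. Choose $\alpha>0$ with $G\succeq\alpha I$ on $B$. Summing (4.1) gives
$$D(c,x_N)\le D(c,x)-\tfrac\alpha2\|v\|^2+\tfrac{K_3}N\|v\|^2,$$
with $K_3$ independent of $N$. Take $N\ge4K_3/\alpha$.

If $A$ is a point, we are done. Otherwise, apply Steps 2 and 3 to $x_N$ inside $A$, using $f|_A$, $\delta|_A$, and the component of $a$ parallel to $A$. This is legitimate because those steps used only that the Hessian is rational and positive definite near $C$. The total gain is at least a constant times $\|v\|^2+d(x_N)^2\gtrsim d(x)^2$.

*Last step: Points away from $C$.*

Let $R$ be defined and satisfy (4.2) on $B_{\rho_1}$. Fix $e\in C$ and set
$$E=\{x\in U:D(c,x)\le D(c,e)+1\text{ for some }c\in C\}.$$
If $x\in E$, $c$ is a corresponding point, and $\|h\|\le\rho$, then
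$$0\le D(c+h,x)=D(c,x)+f(c+h)-f(c)-\langle h,\nabla f(x)\rangle .$$
Thus $\nabla f$ is bounded on $E$, and so is
$$D(e,x)=D(c,x)+f(e)-f(c)-\langle e-c,\nabla f(x)\rangle.$$
By Fact 2.1(ii), $\overline E$ is a compact subset of $U$.

By Fact 2.1(i) and (iii), we can cover $\overline E\cap\{d\ge\rho_1\}$ by finitely many open balls $O_i\subset U$ and find points $z_i\in C$ such that $D(c,x)-D(c,z_i)$ has a positive lower bound for $c\in C$ and $x\in O_i$. For $x\in U\smallsetminus B_{\rho_1}$, let $Rx=z_i$ if $O_i$ is the first ball containing $x$, and let $Rx=e$ if there is none. Proposition 2.2 now applies with the stated modulus. ∎

**COROLLARY 4.2.** *Let $C\subset U$ be nonempty, compact, and convex.*

(i) *The answer to* (1.4) *is the same for all $f$ satisfying* (1.1), (1.2)*, and $C\subset\operatorname{int}\operatorname{dom}f$.*

(ii) *It is positive if $C$ is rigidly convex, or is defined by finitely many convex polynomial inequalities with a Slater point.*

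(iii) *If $J=2$, it is positive exactly when $C$ is semialgebraic with integer contact.*

(iv) *For the energy, $J\ge2$, and $1\le p<\infty$, it is positive for the $\ell_p$ ball exactly when $p$ is an integer.*

*Proof.* Combine Theorem 4.1 with Examples 3.3 and 3.4 and Proposition 3.6. For (iv), use $g(x)=\sum_j|x_j|^p-1$ and $d(1,t,0,\dots,0)\asymp t^p$. ∎

**REMARK 4.3.** The termination argument in Step 3 is the classical one for the perceptron; compare [8] and [17]. Here the step length is tied to $d(x)$, which bounds the number of steps, and Step 2 pays for the resulting losses. The theorem gives no efficient bound on the number of operations.

## 5. Explicit retractions and applications.

The sets considered next need not be compact subsets of $U$.

### 5.1. The semidefinite cone.

Let $X$ be the space of symmetric $n\times n$ matrices with the Frobenius norm, let $f$ be the energy, and let $C$ be the positive semidefinite cone. Put $\lambda(x)=(-\lambda_{\min}(x))^+$, and let $m$ be the least power of $2$ with $m\ge4\sqrt n+1$.

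**THEOREM 5.1.** *Let $Rx=x$ for $x\in C$. For $x\notin C$, choose $s\in\left]\lambda(x),2\lambda(x)\right]$ and set*
$$Rx=x+s\Big(\sum_{j=0}^{m-1}(I+x/s)^j\Big)^{-1}.\tag{5.1}$$
*Then $R$ is a Bregman retraction of $C$ with modulus $\frac3{64}\lambda(x)^2$. A suitable $s$ and the matrix $Rx$ can be computed with $O(n^3)$ arithmetic operations and comparisons.*

*Proof. Step 1: The inequality.* Let $x\notin C$. The eigenvalues $y_i$ of $I+x/s$ are positive, and the smallest is at most $\frac12$. Write $\sigma(y)=\sum_{j<m}y^j$. The eigenvalues of $Rx$ are
$$s(y_i-1)+s/\sigma(y_i)=sy_i^m/\sigma(y_i)>0.$$
Thus $Rx\in C$. Also $Rx-x\in C$, so that $\langle Rx-x,c\rangle\ge0$ for $c\in C$. Hence
$$\|x-c\|^2-\|Rx-c\|^2\ge\|x\|^2-\|Rx\|^2=s^2\sum_{i=1}^n\frac{1-2y_i^m}{\sigma(y_i)^2}.$$
The term belonging to the smallest eigenvalue is at least $\frac7{32}$. The arithmetic–geometric mean inequality gives $\sigma(y)\ge(m-1)y^{m/2}$, so every other term is at least $-2/(m-1)^2\ge-1/(8n)$. The sum is therefore at least $\frac3{32}$, and Proposition 2.2 applies.

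*Step 2: Finding $s$.* Symmetric elimination decides whether $x\in C$ in $O(n^3)$ operations. At the same cost, Gaussian elimination with complete pivoting factors $x$, up to permutations, as $L\Delta V$. Here $\Delta$ is diagonal, and $L$ and $V^\top$ are unit lower triangular with entries in $[-1,1]$. The spectral norms of $L^{\pm1}$ and $V^{\pm1}$ are at most $2^{n-1}$.

Consequently each singular value of $x$, and in particular $\lambda(x)$, is within a factor $4^{n-1}$ of some $|\Delta_{kk}|$. The list of the $O(n^2)$ numbers $2^j|\Delta_{kk}|$, $|j|\le2n$, thus meets $\left]\lambda(x),2\lambda(x)\right]$. Sort the list and find by bisection its least element $s$ with $x+sI\succ0$. This takes $O(\log n)$ tests of positive definiteness.

*Step 3: The count.* Since $\sigma(y)=(1+y)(1+y^2)\cdots(1+y^{m/2})$, formula (5.1) needs $O(\log n)$ matrix products and one inversion of a positive definite matrix. With Strassen's multiplication [18] and recursion on Schur complements, each product, test, and inversion costs $O(n^{2.81})$. The total is $O(n^3)$. ∎

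With ordinary matrix multiplication, the count is $O(n^3\log n)$.

### 5.2. Entropic retractions of polyhedra.

Now let $f(x)=\sum_j(x_j\ln x_j-x_j)$. Then $U=\left]0,+\infty\right[^J$ and
$$D(c,x)-D(c,y)=\sum_j\big(c_j\ln(y_j/x_j)+x_j-y_j\big).\tag{5.2}$$
The following device turns a rounding procedure with controlled loss into a Bregman retraction. Its basic step is a box-constrained Newton step, of the kind used for approximate scaling in [7].

Let $W$ be a polytope of affine functions on $X$ such that $0\in W$ and $\|\nabla\ell\|_\infty\le1$ for all $\ell\in W$. Put $g=\max_{\ell\in W}\ell$, and suppose that $\{x\in U:g(x)=0\}=C\cap U$. For $x\in U$, let $\ell$ attain
$$\Phi(x)=\max_{\ell\in W}\Big(\ell(x)-\tfrac12\sum_jx_j(\nabla\ell)_j^2\Big),\tag{5.3}$$
put $u=\nabla\ell$, and define
$$(Tx)_j=x_j\big(1-u_j+\tfrac34u_j^2\big).$$

**PROPOSITION 5.2.** *The operator $T\colon U\to U$ is well defined and piecewise rational. Suppose that $Q\colon U\to C\cap U$ and $K\ge0$ satisfy*
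$$(\forall c\in C\cap U)(\forall x\in U)\quad D(c,Qx)\le D(c,x)+Kg(x).\tag{5.4}$$
*Then $Q\circ T^N$ is a Bregman retraction of $C$ for $N=1+\lceil3K\rceil$.*

*Proof.* Strict concavity determines $u$, and the optimal value then determines $\ell$. This $\ell$ is also the unique maximizer on the affine hull of the smallest face of $W$ containing it. It therefore solves one of finitely many linear systems, nonsingular at $x$, whose coefficients are affine in $x$. By finite choice, $T$ is piecewise rational.

Put $z_j=x_j(1-u_j)$ and $\theta=\sum_jx_ju_j^2$. The optimality condition in (5.3) says that $\ell'(z)\le\ell(z)$ for all $\ell'\in W$. Hence
$$\ell(x)=g(z)+\theta\quad\text{and}\quad\Phi(x)=g(z)+\tfrac12\theta .$$
Since $g$ is $1$-Lipschitz for $\|\cdot\|_1$,
$$g(Tx)\le g(z)+\tfrac34\theta\le\ell(x)\le g(x).\tag{5.5}$$

Next, $1-t+\frac34t^2\ge e^{-t}$ on $[-1,1]$. Thus $Tx\in U$. For $c\in C\cap U$, formula (5.2) and the inequalities $\ell(c)\le0\le g(z)$ give
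$$
\begin{aligned}
D(c,x)-D(c,Tx)&\ge\ell(x)-\ell(c)-\tfrac34\theta\\
&\ge g(z)+\tfrac14\theta\ \ge\ \max\big\{\tfrac12\Phi(x),\tfrac13g(Tx)\big\}.
\end{aligned}
$$

The first application of $T$ therefore gains at least $\Phi(x)/2$. By (5.5), each of the next $N-1$ gains at least $g(T^Nx)/3$. Together these $N-1$ gains cover the loss $Kg(T^Nx)$ allowed by (5.4).

Finally, $\Phi$ is continuous and nonnegative. It is positive where $g$ is, as one sees by testing (5.3) with a small multiple of a function attaining $g(x)$. Apply Proposition 2.2. ∎

**THEOREM 5.3.** *For the negative entropy, every polyhedron meeting $U$ has a piecewise rational Bregman retraction.*

*Proof.* We may replace $C$ by $C\cap\overline U$. Write $C=V+E$, where $V$ is a polytope containing a point $e\in U$ and $E$ is a polyhedral cone. Let $M=\max_{v\in V}\|v\|_1$. Let $W$ consist of the functions $\langle u,\cdot\rangle-\beta$ that are nonpositive on $C$ and satisfy $\|u\|_\infty\le1$ and $|\beta|\le M$. By duality, $g$ is the $\ell_1$ distance to $C$.

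Finite choice among the faces of $C$ shows that $P_C$ is piecewise rational. Carathéodory's theorem and finite choice give a piecewise rational decomposition $P_Cx=v+k$ with $v\in V$ and $k\in E$. Fix $\bar k\in E$ with largest support $S$, and set
$$Qx=\frac{v+\tau e}{1+\tau}+k+K_0\tau\bar k,\qquad\tau=\frac{g(x)}{\min_je_j}.$$
Then $Qx\in C$. Since $\|x-P_Cx\|_\infty\le g(x)$, we have $(Qx)_j\ge x_j/(1+\tau)$ for $j\notin S$. For a sufficiently large constant $K_0$, we also have $(Qx)_j\ge x_j$ for $j\in S$. In particular, $Qx\in U$.

Every $c\in C$ satisfies $\sum_{j\notin S}c_j\le M$. Hence (5.2) yields
$$D(c,Qx)-D(c,x)\le M\tau+\|Qx-x\|_1\lesssim g(x),$$
and Proposition 5.2 applies. ∎

**THEOREM 5.4** (transportation polytopes). *Let $r,s\in\left]0,+\infty\right[^n$ have equal sums, and let*
$$C=\{x\in[0,+\infty[^{n\times n}:x\mathbf 1=r,\ x^\top\mathbf 1=s\}.$$
*For the negative entropy, $C$ has a Bregman retraction that can be evaluated with $O(n^3)$ arithmetic operations and comparisons. The bound is independent of $x$, $r$, and $s$.*

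*Proof.* Let $W$ consist of the functions
$$z\mapsto\langle\alpha,z\mathbf 1-r\rangle+\langle\beta,s-z^\top\mathbf 1\rangle,\qquad\alpha,\beta\in[0,1]^n.$$
Their gradients have entries $\alpha_i-\beta_j\in[-1,1]$, and
$$g(x)=\|(x\mathbf 1-r)^+\|_1+\|(s-x^\top\mathbf 1)^+\|_1 .$$
Since $r$ and $s$ have equal sums, $g(x)=0$ exactly when both marginals are correct.

*Step 1: Rounding.* We use a variant of the rounding of Altschuler, Weed, and Rigollet [2]. Put
$$y_{ij}=x_{ij}\min\Big\{1,\frac{r_i}{(x\mathbf 1)_i}\Big\}\min\Big\{1,\frac{s_j}{(x^\top\mathbf 1)_j}\Big\},\qquad
Qx=y+\frac{(r-y\mathbf 1)(s-y^\top\mathbf 1)^\top}{\|r-y\mathbf 1\|_1},$$
omitting the last term if its denominator vanishes. Then $Qx\in C$ and $Qx\ge y>0$ entrywise. By (5.2) and $\ln t\le t-1$, for $c\in C\cap U$,
$$D(c,Qx)-D(c,x)\le\|(x\mathbf 1-r)^+\|_1+\|(x^\top\mathbf 1-s)^+\|_1+\langle\mathbf 1,s-x^\top\mathbf 1\rangle=g(x).$$
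Thus (5.4) holds with $K=1$, and $Q\circ T^4$ is a Bregman retraction.

*Step 2: Evaluating $T$.* With $w=(\alpha,\beta)$ and $b=(x\mathbf 1-r,\,s-x^\top\mathbf 1)$, problem (5.3) amounts to
$$\text{minimize }\tfrac12\langle w,\Lambda w\rangle-\langle b,w\rangle\text{ over }[0,1]^{2n}.$$
Here $\Lambda$ is the Laplacian of the complete bipartite graph with weights $x_{ij}$, and $\langle\mathbf 1,b\rangle=0$. We solve this by monotone pivoting, a known technique for such matrices (see [5], [16]).

Consider the residual $q=b-t\mathbf 1-\Lambda w$. We keep $w\in[0,1]^{2n}$ and maintain a partition of the indices into three classes:

- *lower*, with $w_i=0$ and $q_i\le0$;
- *free*, with $q_i=0$;
- *upper*, with $w_i=1$ and $q_i\ge0$.

Start with $t=\max_ib_i\ge0$ and all indices lower. While $t>0$, we have $\langle\mathbf 1,q\rangle=-2nt<0$, so the set $F$ of free indices is proper. Hence $\Lambda_{FF}$ is positive definite with nonpositive off-diagonal entries, and its inverse is entrywise nonnegative.

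As $t$ decreases with $q_F=0$ maintained, $w_F$ grows at the rate $\Lambda_{FF}^{-1}\mathbf 1\ge0$, and each $q_i$ with $i\notin F$ grows at a rate of at least $1$. The only possible events are thus that a lower index becomes free or that a free index becomes upper. We process ties one at a time.

There are at most $4n$ events. Each costs $O(n^2)$ operations, including the update of $\Lambda_{FF}^{-1}$. At $t=0$, the maintained conditions are the optimality conditions. ∎

**APPLICATION 5.5** (diagonal products). Let $x$ be an $n\times n$ matrix with positive entries summing to $n$. In $O(n^3)$ operations, Theorem 5.4 produces an exactly doubly stochastic matrix $z$ such that
$$\prod_iz_{i,\pi(i)}\ge\prod_ix_{i,\pi(i)}\quad\text{for every permutation }\pi .$$
Indeed, let $c$ tend to a permutation matrix in (1.3) and (5.2).

### 5.3. Feasibility algorithms.

**APPLICATION 5.6.** Let $(C_i)_{i\in I}$ be finitely many closed convex sets with a common point in $U$. Suppose that, for one and the same $f$, each $C_i$ has a retraction $R_i$ supplied by Theorem 4.1, 5.1, 5.3, or 5.4. Take $y_0\in U$ and a map $\mathrm i\colon\mathbb N\to I$ that assumes every value infinitely often. By [3, Theorem 4.1], the sequence
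$$y_{k+1}=R_{\mathrm i(k+1)}y_k$$
converges to a point of $U\cap\bigcap_{i\in I}C_i$. Each new iterate lies exactly in the set just visited, and the number of operations per iteration is bounded.
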